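# On the Limit of the Volumetric Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mut and Terlaky showed by an example that the volumetric path of a linear program can miss the volumetric center of the optimal set, as they define it. We study strictly feasible linear and semidefinite programs in $n$ variables with a nonempty bounded optimal set of dimension $d<n$. For linear programs we prove that the limit is always the volumetric center computed inside the affine hull of the optimal set. For strictly complementary semidefinite programs we characterize the limit by an explicit convex problem and determine exactly which points can occur. Here the limit can move with the objective while the constraints and the optimal set stay fixed. Finally, for $d\ge1$ and without strict complementarity, we compare the Dikin ellipsoid of the optimal set at the limit with the largest one. The ratio of their volume radii is at most $(n-2+2^{d+1-n})/d$, and this constant is best possible for all $n$ and $d$.

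## 1 Introduction

Let $S(x)=\mathcal Ax-B$, where $\mathcal Ax=\sum_{i=1}^n x_iA_i$ and $A_i,B$ belong to the space $\mathbb S^m$ of real symmetric matrices. Let $P=\{x:S(x)\succeq0\}$. For $c\neq0$ consider the problem

$$\text{(SDP)}\qquad \min\ c^Tx\quad\text{s.t.}\quad S(x)\succeq0 .$$

The diagonal case $S(x)=\operatorname{diag}(a_i^Tx-b_i)$ is denoted by (LP). **Throughout, we assume that $S(x)\succ0$ for some $x$ and that the optimal set $\mathcal F$ is nonempty and bounded.** In particular $\mathcal A$ is injective. We write $d=\dim\mathcal F$, $k=n-d\ge1$ and $g(x)=c^Tx-\alpha^*$, where $\alpha^*$ is the optimal value.

Let $H(x)$ be the Hessian of $-\log\det S(x)$. The volumetric barrier $V(x)=\log\det H(x)$ is due to Vaidya [13], and its semidefinite version is analyzed by Anstreicher [1]. The Dikin ellipsoid $\{x+h:h^TH(x)h\le1\}$ lies in $P$, and its volume is proportional to $e^{-V(x)/2}$. The volumetric path consists of the minimizers $x(\mu)$ of

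$$G_\mu(x)=c^Tx+\mu V(x),\qquad \mu>0 .$$

Our subject is its limit $x^*$ as $\mu\to0$.

For the logarithmic barrier, the limit is the analytic center of $\mathcal F$ in linear optimization [10] and in strictly complementary semidefinite optimization [7]. This can fail without strict complementarity [5], and the limit is then described in [6, 11]. Regularity at $\mu=0$ is treated in [4] and, for weighted paths, in [8]. For the volumetric barrier, the closest work we know is that of Mut and Terlaky [9]. They define a center $\bar x$ of $\mathcal F$ by deleting the active constraints from $V$, and give a planar linear program with $x^*\ne\bar x$. They do not identify $x^*$ in general.

We identify $x^*$ for all linear and all strictly complementary problems (Theorems 3.1 and 3.2). We describe exactly the possible positions of $\bar x$ in (LP) and of $x^*$ under strict complementarity (Theorems 3.4 and 3.5). We also bound the position of $x^*$ in general (Theorem 4.2).

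For $d\geq1$, let $\rho(x)^d$ be the volume of the largest Dikin ellipsoid of $\mathcal F$ divided by the volume of the one at $x$ (Definition 2.3). For fixed $n>d\ge1$ our results give the following exact values.

| Point | Supremum of $\rho$ |
|---|---|
| $x^*$ in (LP) | $1$ |
| $\bar x$ in (LP), when defined | $n/d$ |
| $x^*$ in (SDP) with strict complementarity | $(n+d-1)/(2d)$ |
| $x^*$ in (SDP) | $(n-2+2^{d+1-n})/d$ |

## 2 Properties of the volumetric barrier and path

We use the trace inner product and the Frobenius norm. Empty determinants equal $1$. For a subspace $L\subseteq\mathbb S^m$ with basis $D_1,\dots,D_\ell$ and for $T\succ0$, put

$$V_L(T)=\log\det\big[\operatorname{tr}(T^{-1}D_iT^{-1}D_j)\big]_{i,j},\qquad W_L(T)=T^{-1/2}\Big(\sum_{i=1}^\ell U_i^2\Big)T^{-1/2},$$

where $U_1,\dots,U_\ell$ is any orthonormal basis of $T^{-1/2}LT^{-1/2}$. A change of basis adds a constant to $V_L$. A common congruence of $T$ and the $D_i$ leaves it unchanged. Note that $V(x)=V_L(S(x))$ for $L=\mathcal A\mathbb R^n$.

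The derivative formulas below are essentially those of [1]. We include the short proof.

**Proposition 2.1.** *Let $T,T'\succ0$ and $\ell=\dim L\ge1$.*

1. *We have $\nabla V_L(T)=-2W_L(T)$ and $\langle W_L(T),T\rangle=\ell$. If $L'\subseteq L$, then $0\preceq W_{L'}(T)\preceq W_L(T)$. In particular, $V_L$ is nonincreasing in the semidefinite order.*
2. *$V_L$ is convex, and its second derivative is positive in every nonzero direction from $L$.*
3. *$V_L(T)\le V_L(T')+2\ell\log\big(\langle W_L(T),T'\rangle/\ell\big)$.*

*Proof.* To compute derivatives we may take $T=I$ and $D_i=U_i$. For $D\in\mathbb S^m$, the matrix defining $V_L(I+tD)$ is $I+tQ_1+t^2Q_2+O(t^3)$, where

$$(Q_1)_{ij}=-\langle DU_i+U_iD,U_j\rangle,\qquad \operatorname{tr}Q_2=2a+b,$$

with $a=\sum_i\|DU_i\|^2$ and $b=\sum_i\operatorname{tr}(DU_iDU_i)$.

1. The first derivative is $\operatorname{tr}Q_1=-2\langle\sum_iU_i^2,D\rangle$, and $\operatorname{tr}\sum_iU_i^2=\ell$. The comparison follows by extending an orthonormal basis of the smaller space.

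2. Bessel's inequality gives $\|Q_1\|^2\le\sum_i\|DU_i+U_iD\|^2=2a+2b$. So the second derivative $2\operatorname{tr}Q_2-\|Q_1\|^2$ is at least $2a$. If $a=0$ and $D\in L$, then $D^2=0$, and hence $D=0$.

3. By convexity,
$$V_L(T')-2\ell\log t=V_L(tT')\ge V_L(T)-2t\langle W_L(T),T'\rangle+2\ell .$$
Take $t=\ell/\langle W_L(T),T'\rangle$. □

**Proposition 2.2.**

1. *For any strictly feasible affine matrix function $S$ with injective linear part, $V(x)\ge-2n\log(1+\|x\|)-O(1)$. Moreover $V(x)\to\infty$ as $x$ approaches a boundary point of $P$.*
2. *The path of (SDP) exists, is analytic for $\mu>0$, and converges to a point $x^*\in\mathcal F$. For $L=\mathcal A\mathbb R^n$ and every $v\in\mathcal F$,*

$$0\le\langle W_L(S(x(\mu))),S(v)\rangle=n-\frac{g(x(\mu))}{2\mu}. \tag{1}$$

*Proof.*

1. Injectivity gives $H(x)\succeq\delta(1+\|x\|)^{-2}I$ for some $\delta>0$. If $S(x^0)\succ0$, then
$$(x^0-x)^TH(x)(x^0-x)=\|S(x)^{-1/2}S(x^0)S(x)^{-1/2}-I\|^2 .$$
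This tends to infinity at a boundary point, and so does the largest eigenvalue of $H(x)$.

2. Since $\mathcal F$ is bounded, convexity gives $g(x)\ge\delta'\|x\|-O(1)$ on $P$ with $\delta'>0$. By part 1, $G_\mu$ attains its minimum. Its Hessian is positive definite, so the minimizer is unique and analytic in $\mu$. Stationarity reads $c^Th=2\mu\langle W_L(S(x(\mu))),\mathcal Ah\rangle$, and $h=v-x(\mu)$ gives (1).

   Thus $g(x(\mu))\le2n\mu$, and the path is bounded near $\mu=0$. It is semialgebraic because $\nabla V$ is rational. A bounded semialgebraic function on $(0,1]$ has a limit at $0$ [2], which completes the proof. This way of proving convergence follows [5]. □

We next define a center inside the optimal set. All matrices $S(v)$ with $v$ in the relative interior $\operatorname{ri}\mathcal F$ have the same kernel, which is nonzero since $c\ne0$. After an orthogonal congruence,

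$$S(v)=\operatorname{diag}(X(v),0)\qquad(v\in\operatorname{aff}\mathcal F), \tag{2}$$

with $X(v)\succ0$ exactly on $\operatorname{ri}\mathcal F$. For (LP) a permutation suffices.

A direction $h$ is parallel to $\mathcal F$ if and only if $\mathcal Ah$ vanishes outside the upper left block. Indeed, for such $h$ and $v\in\operatorname{ri}\mathcal F$, both points $v\pm\epsilon h$ are feasible for small $\epsilon$, and hence both are optimal.

**Definition 2.3.**

1. *A* body *is a bounded set $K=\{u\in\mathbb R^d:X(u)\succeq0\}$, $d\ge1$, together with its strictly feasible affine description $X(u)\in\mathbb S^r$. Its volumetric barrier is denoted by $V_K$. For $u\in\operatorname{int}K$ put*
$$\gamma(u)=\max_{v\in K}\nabla V_K(u)^T(u-v),\qquad \rho(u)=\exp\frac{V_K(u)-\min V_K}{2d}.$$
2. *Regard $\mathcal F$ as a body in its affine hull by (2). Its* intrinsic center *$x_{\mathcal F}$ is the minimizer of $V_{\mathcal F}$. If $d=0$, then $V_{\mathcal F}=0$ and $x_{\mathcal F}$ is the only optimal point.*

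The function $\gamma$ is the Frank–Wolfe gap of $V_K$. It is continuous and nonnegative, and vanishes only at the minimizer. Neither $\gamma$ nor $\rho$ depends on the affine coordinates. Write $X_i=\partial X/\partial u_i$ and $L_0=\operatorname{span}\{X_i\}$. Proposition 2.1 gives

$$\gamma(u)=2\max_{v\in K}\langle W_{L_0}(X(u)),X(v)\rangle-2d,\qquad \rho(u)\le1+\frac{\gamma(u)}{2d}. \tag{3}$$

**Proposition 2.4.** *Let $K$ be a body, $\hat u\in\operatorname{int}K$ and $\kappa\ge\gamma(\hat u)$. There is $\Omega\succeq0$ with*

$$\langle\Omega,X(\hat u)\rangle=1,\qquad \partial_iV_K(\hat u)=\kappa\langle\Omega,X_i\rangle\quad(i=1,\dots,d). \tag{4}$$

*It can be taken positive definite if $\kappa>\gamma(\hat u)$, and diagonal if $X$ is diagonal.*

*Proof.* By semidefinite duality under strict feasibility, every affine function with minimum $0$ on $K$ has the form $\langle\Omega,X(\cdot)\rangle$ with $\Omega\succeq0$. Adding the representations of $v_1-\min_Kv_1$ and $\max_Kv_1-v_1$ represents a positive constant. Hence every affine function that is nonnegative on $K$ has this form.

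For a function that is positive on $K$, first subtracting $\epsilon\operatorname{tr}X(\cdot)$ gives $\Omega\succ0$. For diagonal $X$, keep only the diagonal of $\Omega$.

If $\kappa>0$, apply this to $1+\kappa^{-1}\nabla V_K(\hat u)^T(v-\hat u)$. If $\kappa=0$, then $\nabla V_K(\hat u)=0$, and we apply it to the constant $1$. □

The following family is used in all three sharpness proofs.

**Example 2.5.** Let $K_M$ be the simplex described by $M$ copies of each inequality $u_i\ge0$ and a fixed number $J\ge1$ of copies of $a(u):=1-\sum_iu_i\ge0$. Then

$$V_{K_M}(u)-d\log M=-2\sum_i\log u_i+\log\Big(1+\frac{J\|u\|^2}{Ma(u)^2}\Big).$$

As $M\to\infty$, the last term decreases to zero, and it converges locally uniformly together with its gradient. The minimum of the right side therefore tends to $2d\log d$. If $u^M\to(\tau,\dots,\tau)$ with $0<\tau<1/d$, it follows that

$$\rho(u^M)\to\frac1{d\tau},\qquad \gamma(u^M)\to\frac2\tau-2d. \tag{5}$$

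Together with (3), this shows that for each $\kappa\ge0$ the supremum of $\rho(u)$, over all polytopes in $\mathbb R^d$ and all points with $\gamma(u)\le\kappa$, equals $1+\kappa/(2d)$.

## 3 The limit under strict complementarity

Strict complementarity means that there are $\Lambda\succeq0$ and $v\in\mathcal F$ with $g(x)=\langle\Lambda,S(x)\rangle$ for all $x$ and $\Lambda+S(v)\succ0$. In the partition (2), this says that $\Lambda=\operatorname{diag}(0,C)$ with $C\succ0$. By the Goldman–Tucker theorem, it always holds for (LP) [10].

Choose affine coordinates $x=(u,y,z)\in\mathbb R^d\times\mathbb R^q\times\mathbb R^p$ with origin in $\operatorname{ri}\mathcal F$ as follows. The $u$-space is $\operatorname{aff}\mathcal F$, and the $(u,y)$-space is the set on which the lower right block of $S$ vanishes. Then

$$S(u,y,z)=\begin{pmatrix}X(u)+X'(y,z)&Y(y)+Y'(z)\\ (Y(y)+Y'(z))^T&Z(z)\end{pmatrix},\qquad g=\langle C,Z(z)\rangle,$$

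where $X',Y,Y',Z$ are linear. The map $Z$ is injective by construction, and $Y(y)=\sum_iy_iY_i$ is injective by the observation after (2). Since $g\not\equiv0$, we have $p\ge1$ and $q\le k-1$.

Let $V_Z$ be the volumetric barrier of $Z(z)\succeq0$. For $X(u)\succ0$ and $Z(z)\succ0$ define

$$\Gamma(u,z)=\big[\operatorname{tr}\big(X(u)^{-1}Y_iZ(z)^{-1}Y_j^T\big)\big]_{i,j=1}^q,$$

$$\Psi(u,z)=V_{\mathcal F}(u)+\log\det\Gamma(u,z)+V_Z(z)+\langle C,Z(z)\rangle. \tag{6}$$

The next proof uses rescaling followed by the implicit function theorem, a standard device for the logarithmic path (see [4]).

**Theorem 3.1.** *Assume strict complementarity. Then $\Psi$ is strictly convex and has a unique minimizer $(u^*,z^*)$, and $x^*=(u^*,0,0)$. Moreover, $x(\mu)$ extends analytically to $\mu=0$.*

*Proof.* For $t\in\mathbb R$ let $V_t$ be the volumetric barrier of

$$S_t(u,y,z)=\begin{pmatrix}X(u)+X'(ty,t^2z)&Y(y)+tY'(z)\\ (Y(y)+tY'(z))^T&Z(z)\end{pmatrix},$$

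and put $\Phi_t=\langle C,Z(z)\rangle+V_t$. For $t\ne0$, the matrix $S_t(u,y,z)$ is obtained from $S(u,ty,t^2z)$ by congruence with $\operatorname{diag}(I,t^{-1}I)$. Consequently

$$G_{t^2}(u,ty,t^2z)=t^2\Phi_t(u,y,z)+\text{a function of }t\text{ alone}. \tag{7}$$

The linear part of $S_t$ is injective for every $t$, including $t=0$. So, wherever $S_t\succ0$, the function $\Phi_t$ is jointly analytic in $(t,u,y,z)$ and has a positive definite Hessian in $(u,y,z)$. Congruence with $\operatorname{diag}(I,-I)$ gives

$$\Phi_{-t}(u,-y,z)=\Phi_t(u,y,z). \tag{8}$$

At $y=0$, the Hessian of $-\log\det S_0$ is block diagonal with respect to $u,y,z$, and its middle block is $2\Gamma$. Thus $\Phi_0(u,0,z)=\Psi(u,z)+q\log2$, and $\Psi$ is strictly convex.

The domain of $\Psi$ is nonempty by strict feasibility. On this domain $u$ is bounded, and for some $\delta>0$ we have $\Gamma\succeq\delta(1+\|z\|)^{-1}I$ and $\langle C,Z(z)\rangle\ge\delta\|z\|$. Applying Proposition 2.2(1) to $X$ and $Z$, we see that $\Psi\to\infty$ at the boundary and at infinity. Hence $(u^*,z^*)$ exists.

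By (8), $(u^*,0,z^*)$ is a critical point of $\Phi_0$. The implicit function theorem continues it to a locally unique analytic curve $(u(t),y(t),z(t))$ of critical points of $\Phi_t$. By (7) and convexity,

$$x(t^2)=(u(t),\,ty(t),\,t^2z(t))$$

for small $t\neq0$. By (8) and uniqueness, $u$ and $z$ are even and $y$ is odd. The right side is therefore an analytic function of $t^2$, with value $(u^*,0,0)$ at zero. □

**Theorem 3.2.** *For (LP), the volumetric path converges to the intrinsic center $x_{\mathcal F}$ and extends analytically to $\mu=0$.*

*Proof.* The off-diagonal block is zero, so $q=0$. Then (6) is the sum of $V_{\mathcal F}(u)$ and a function of $z$. □

To compare this with [9], let $\mathcal I$ index the constraints of (LP) that are inactive on $\operatorname{ri}\mathcal F$, and put

$$\overline H(x)=\sum_{i\in\mathcal I}\frac{a_ia_i^T}{(a_i^Tx-b_i)^2}.$$

The center $\bar x$ of [9] minimizes $\log\det\overline H$ over $\operatorname{ri}\mathcal F$. It is defined precisely when the $a_i$, $i\in\mathcal I$, span $\mathbb R^n$. The limit instead minimizes $\log\det(N^T\overline HN)$, where the columns of $N$ form a basis of the directions of $\mathcal F$.

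**Example 3.3.** In Example 3.1 of [9], $\mathcal F=[0,1]\times\{0.1\}$ and

$$V_{\mathcal F}(u)=\log\Big(\frac1{u^2}+\frac2{(1-u)^2}+\frac1{(9-u)^2}\Big).$$

This is the function obtained there by expanding $\det H$. Its minimizer is the limit $0.44248$ reported there, whereas $\bar x_1\approx0.37087$.

We can now describe the full extent of this discrepancy.

**Theorem 3.4.** *Let $n>d\ge1$ and $k=n-d$.*

1. *For (LP), whenever $\bar x$ is defined, $\gamma(\bar x)\le2k$ and $\rho(\bar x)\le n/d$.*
2. *Let $K\subset\mathbb R^d$ be a body described by linear inequalities, and let $\hat u\in\operatorname{int}K$ satisfy $\gamma(\hat u)\le2k$. There is an (LP) in $n$ variables with bounded feasible set such that $\mathcal F=K\times\{0\}$, $V_{\mathcal F}=V_K+\mathrm{const}$ and $\bar x=(\hat u,0)$.*

*In particular, the constant $n/d$ is best possible.*

*Proof.*

1. On $\operatorname{ri}\mathcal F$ we have $\log\det\overline H(v)=V_{\bar L}(X(v))$, where $\bar L=\{\operatorname{diag}(a_i^Th)_{i\in\mathcal I}:h\in\mathbb R^n\}$ has dimension $n$ and contains $L_0$. Stationarity gives $\langle W_{\bar L}(X(\bar x)),X(v)\rangle=n$ for all $v\in\mathcal F$. Now use $W_{L_0}\preceq W_{\bar L}$ and (3).

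2. Write $X(u)=\operatorname{diag}(s_i(u))$. Take $\Omega=\operatorname{diag}(\omega_i)$ from (4) with $\kappa=2k$, and set $w_i=(\omega_is_i(\hat u)^3)^{1/2}$. Consider
$$\min\ \sum_{j=1}^kz_j\quad\text{s.t.}\quad z\ge0,\qquad s_i(u)\pm w_iz_j\ge0\ \text{ for all } i,j .$$
The problem is strictly feasible, and its feasible set is bounded since $w\ne0$. Its optimal set is $K\times\{0\}$. Each $s_i$ occurs $2k$ times there, so $V_{\mathcal F}=V_K+d\log(2k)$. The two signs cancel the mixed entries of $\overline H(u,0)$, and hence
$$\log\det\overline H(u,0)=V_K(u)+k\log\sum_i\frac{w_i^2}{s_i(u)^2}+\mathrm{const}.$$
By (4), the gradient of this strictly convex function vanishes at $\hat u$.

The last assertion follows from part 2 and Example 2.5. □

Thus every polytope of positive dimension, in every positive codimension, is the optimal set of a counterexample of the kind found in [9].

In semidefinite problems the term $\log\det\Gamma$ can move the limit away from the intrinsic center as well. The next theorem says exactly how far.

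**Theorem 3.5.** *Let $n>d\ge1$ and $k=n-d$.*

1. *Under strict complementarity, $\gamma(x^*)\le q\le k-1$ and $\rho(x^*)\le(n+d-1)/(2d)$.*
2. *Let $K\subset\mathbb R^d$ be a body with description $X$, and let $\hat u\in\operatorname{int}K$ satisfy $\gamma(\hat u)\le k-1$. There is a strictly complementary (SDP) in $n$ variables with bounded feasible set such that $\mathcal F=K\times\{0\}$, the block in (2) is $X$, and $x^*=(\hat u,0)$.*

*In particular, the constant $(n+d-1)/(2d)$ is best possible.*

*Proof.*

1. For $T\succ0$ let $\psi(T)=\log\det[\operatorname{tr}(T^{-1}Y_iZ(z^*)^{-1}Y_j^T)]$. This function is nonincreasing in the semidefinite order, and $\psi(tT)=\psi(T)-q\log t$. Hence $\Theta=-\nabla\psi(X(u^*))$ satisfies $\Theta\succeq0$ and $\langle\Theta,X(u^*)\rangle=q$. Stationarity of $\Psi$ in $u$ gives, for $v\in\mathcal F$,
$$\nabla V_{\mathcal F}(u^*)^T(u^*-v)=\langle\Theta,X(u^*)-X(v)\rangle\le q .$$
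The bound on $\rho$ follows from (3).

2. Put $q=k-1$, take $\Omega$ from (4) with $\kappa=q$, and let $R=X(\hat u)\Omega^{1/2}\ne0$. Let $Y(y)=(y_1R,\dots,y_qR,0)$, where the last block is a single zero column. With a scalar variable $z$, consider
$$\min\ z\quad\text{s.t.}\quad\begin{pmatrix}X(u)-zI&Y(y)\\Y(y)^T&zI\end{pmatrix}\succeq0 .$$
Feasibility implies $X(u)\succeq zI\succeq0$, which bounds $u$, $z$ and then $y$. The point $(\hat u,0,\epsilon)$ is strictly feasible for small $\epsilon>0$. The optimal set is $K\times\{0\}$, and strict complementarity holds with $C=I/(qr+1)$. Up to a constant,
$$\Psi=V_K(u)+q\log\operatorname{tr}\big(X(u)^{-1}RR^T\big)+z-(q+2)\log z .$$
At $\hat u$ the trace equals $1$, and its derivative in $u_i$ is $-\langle\Omega,X_i\rangle$. So $(\hat u,q+2)$ is a critical point by (4), and Theorem 3.1 applies.

Sharpness again follows from Example 2.5. □

For (LP), a change in the definition of the center was enough to describe the limit. For (SDP), no center defined from the constraints and the optimal set can do this, even under strict complementarity.

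**Theorem 3.6.** *Let $K$ be a body and $K'\subset\operatorname{int}K$ a compact set. There is one strictly feasible constraint $S(x)\succeq0$, with bounded feasible set, that has the following property. For each $\hat u\in K'$, some objective gives a strictly complementary problem with $\mathcal F=K\times\{0\}$ and $x^*=(\hat u,0)$.*

*Proof.* Fix an integer $q>\max_{K'}\gamma$. In the variables $u\in\mathbb R^d$, $y\in\mathbb R^q$ and $Z\in\mathbb S^r$, let

$$S=\begin{pmatrix}X(u)-Z&y^T\otimes I_r\\ y\otimes I_r&I_q\otimes Z\end{pmatrix}.$$

Boundedness and strict feasibility follow as in the preceding proof. Each objective $\langle C_0,Z\rangle$ with $C_0\succ0$ has optimal set $K\times\{0\}$ and is strictly complementary, with $C=q^{-1}I_q\otimes C_0$. Up to a constant,

$$\Psi=V_K(u)+q\log\operatorname{tr}\big(X(u)^{-1}Z^{-1}\big)-(r+1)\log\det Z+\langle C_0,Z\rangle .$$

Given $\hat u\in K'$, take $\Omega\succ0$ from (4) with $\kappa=q$. Put

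$$\hat X=X(\hat u),\qquad \hat Z=(\hat X\Omega\hat X)^{-1},\qquad C_0=q\hat Z^{-1}\hat X^{-1}\hat Z^{-1}+(r+1)\hat Z^{-1}\succ0 .$$

Then $\operatorname{tr}(\hat X^{-1}\hat Z^{-1})=1$. At $(\hat u,\hat Z)$ the gradient of $\Psi$ in $u$ vanishes by (4), and the gradient in $Z$ vanishes by the choice of $C_0$. Apply Theorem 3.1. □

By [7], the logarithmic central paths of all these objectives have the same limit.

## 4 The limit in the general case

We now drop strict complementarity. Put

$$e_j=2^{1-j},\qquad \beta=\sum_{j=1}^ke_j=2-2^{1-k}.$$

We first bound the volume of the set of nearly optimal points. The argument uses facial reduction [3] with a square root lost at each step, as in Sturm's error bound [12]. Here we record one new direction at each step.

**Proposition 4.1.** *The set $P_\epsilon=\{x\in P:g(x)\le\epsilon\}$ has volume $O(\epsilon^\beta)$ as $\epsilon\to0$.*

*Proof.* Place the origin in $\mathcal F$. Since $P_1$ is bounded, it suffices to find linearly independent linear forms $f_1,\dots,f_k$ with $|f_j|=O(\epsilon^{e_j})$ on $P_\epsilon$. Start with $f_1=g$.

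Suppose that $f_1,\dots,f_j$ have been found and $j<k$. Let $E$ be their common kernel. The forms vanish on $\mathcal F$, so $P\cap E=\mathcal F$, while $\dim E=n-j>d$. Let $\mathcal N=\bigcap_{x\in E}\ker S(x)$. No $S(x)$ with $x\in E$ is positive definite on $\mathcal N^\perp$, since otherwise $\mathcal F$ would contain an open subset of $E$.

Separate the affine set $S(E)$ from the positive definite forms on $\mathcal N^\perp$. This gives a nonzero $\Omega\succeq0$, with range in $\mathcal N^\perp$, such that $\langle\Omega,S(x)\rangle\le0$ on $E$. This affine function is therefore constant on $E$. It is nonnegative at the origin, so it vanishes on $E$. Hence it is a linear combination of $f_1,\dots,f_j$, and is $O(\epsilon^{e_j})$ on $P_\epsilon$.

Let $w$ be an eigenvector of $\Omega$ with positive eigenvalue. On $P_\epsilon$ we obtain

$$\|S(x)w\|^2\le\|S(x)\|\;w^TS(x)w=O(\epsilon^{e_j}).$$

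In particular $S(0)w=0$, so the coordinates of $S(x)w$ are linear forms. As $w\notin\mathcal N$, one of them does not vanish identically on $E$. Take it as $f_{j+1}$. □

**Theorem 4.2.** *For (SDP) with $d\ge1$, the limit $x^*$ lies in $\operatorname{ri}\mathcal F$, and*

$$\rho(x^*)\le\frac{n-\beta}{d}=\frac{n-2+2^{d+1-n}}{d}. \tag{9}$$

*For every $n>d\ge1$, this constant is best possible.*

*Proof.* We estimate the objective along the path, deduce (9), and then prove sharpness.

*The objective along the path.* Let $\theta(\mu)=n-g(x(\mu))/(2\mu)$. We claim that

$$\liminf_{\mu\to0}\theta(\mu)\le n-\beta. \tag{10}$$

The Dikin ellipsoid at $x(\mu)$ lies in $P$ and is symmetric about $x(\mu)$. On it we therefore have $g\le2g(x(\mu))\le4n\mu$. Proposition 4.1 gives

$$\phi(\mu):=\frac{g(x(\mu))}{\mu}+V(x(\mu))\ge2\beta\log(1/\mu)-O(1).$$

By stationarity, $\phi'(\mu)=-g(x(\mu))/\mu^2$. If (10) failed, there would be $b<2\beta$ with $g(x(\mu))\le b\mu$ for all small $\mu$. Integration would give $\phi(\mu)\le b\log(1/\mu)+O(1)$, a contradiction.

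*The bound.* Regard $L_0$ as a subspace of $L=\mathcal A\mathbb R^n$ by adding zero blocks. For a block diagonal argument, $V_{L_0}$ depends only on the upper left block. Apply Proposition 2.1(3) to $L_0$ with

$$T=S(x(\mu)),\qquad T'=\operatorname{diag}(X(x_{\mathcal F}),\epsilon I).$$

Use $W_{L_0}\preceq W_L$ and let $\epsilon\to0$. By (1),

$$V_{L_0}(S(x(\mu)))\le V_{\mathcal F}(x_{\mathcal F})+2d\log\frac{\theta(\mu)}d. \tag{11}$$

Fix $\eta>0$ and put $x_\eta=(x^*+\eta x_{\mathcal F})/(1+\eta)\in\operatorname{ri}\mathcal F$. We have $S(x^*)\prec\operatorname{diag}((1+\eta)X(x_\eta),I)$, so the same inequality holds for $S(x(\mu))$ when $\mu$ is small. By monotonicity, the left side of (11) is then at least $V_{\mathcal F}(x_\eta)-2d\log(1+\eta)$. Now (10) yields

$$\rho(x_\eta)\le(1+\eta)\frac{n-\beta}{d}.$$

Let $\eta\to0$. Since $V_{\mathcal F}$ tends to infinity at the relative boundary, $x^*\in\operatorname{ri}\mathcal F$, and (9) follows.

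*Sharpness.* For $k=1$ the constant is $1$, which is the least possible value of $\rho$. For $k\ge2$ we attach a chain of the type used in [12] to the simplex of Example 2.5. With $a=1-\sum_iu_i$, consider

$$\min\ z_1\quad\text{s.t.}\quad u_i\ge0\ \ (M\text{ copies each}),\qquad\begin{pmatrix}a&z_{j+1}\\z_{j+1}&z_j\end{pmatrix}\succeq0\quad(1\le j<k). \tag{12}$$

This problem is strictly feasible. Its optimal set is $K_M\times\{0\}$, with $J=k-1$.

For $t>0$, the substitution $z_j\mapsto t^{e_j}z_j$ acts on each block by a congruence. It changes $V$ by a constant and multiplies the objective by $t$. Hence the $u$-component $u^M$ of $x(\mu)$ does not depend on $\mu$, and we may compute it at $\mu=1$.

Dividing the first $d$ rows of $H$ by $M$ shows that $M^{-d}\det H$ is a polynomial in $1/M$ with coefficients analytic in $(u,z)$. Its constant term is $\det H_{zz}\prod_iu_i^{-2}>0$, where $H_{zz}$ is the $z$-block of $H$.

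Substitute $z_j=a^{1-e_j}\zeta_j$. For fixed $a$, the blocks in (12) are congruent to the same blocks with $a=1$ and $z=\zeta$. If $\widetilde V(\zeta)$ is the volumetric barrier of the latter system, then

$$\log\det H_{zz}=\widetilde V(\zeta)-2(k-\beta)\log a .$$

Thus, in the coordinates $(u,\zeta)$, the function $G_1-d\log M$ extends analytically to $1/M=0$, where it equals

$$\Big(-2\sum_i\log u_i-2(k-\beta)\log a\Big)+\big(\zeta_1+\widetilde V(\zeta)\big).$$

Each summand has a minimizer with positive definite Hessian. For the first, $k-\beta>0$ and the minimizer is $u_i=1/(n-\beta)$. For the second, apply Propositions 2.1 and 2.2 to the chain with $a=1$, whose optimal set is $\{0\}$.

By the implicit function theorem, $G_1$ has critical points that tend to this pair of minimizers as $M\to\infty$. By convexity in the original coordinates, they are the points $x(1)$. Therefore $u_i^M\to1/(n-\beta)$ for each $i$, and (5) gives $\rho(u^M)\to(n-\beta)/d$. □

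For $k\ge3$ the constant in (9) exceeds the one in Theorem 3.5. So strict complementarity cannot be omitted from that theorem.

## 5 Conclusion

For strictly feasible problems with a nonempty bounded optimal set, the volumetric path shows three kinds of behavior. In linear optimization it always ends at the intrinsic center of the optimal set. The discrepancy found by Mut and Terlaky comes from taking the determinant in the ambient space, and Theorem 3.4 gives its exact range.

In strictly complementary semidefinite optimization the limit is determined by (6) and can depend on the objective. For an optimal set of dimension $d\ge1$ with a given description, the possible limits of problems in $n$ variables are exactly the points with $\gamma\le n-d-1$.

Without strict complementarity we do not give a formula for the limit. It still lies in the relative interior of the optimal set, and for $d\ge1$ it satisfies the sharp bound (9), which does not depend on the order of the matrices.
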